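\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}

\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\ve}{\mathbf e}
\newcommand{\vq}{\mathbf q}\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[The error curve and horizon of Motzkin's method]{On the Error Curve and Convergence Horizon of Motzkin's Method for Inconsistent Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motzkin's method solves a linear system by repeatedly projecting onto the most violated equation. On inconsistent systems, this greedy choice is thought to buy speed at the price of accuracy. We determine the price for $m\times n$ Gaussian systems. For every right-hand side, the convergence horizon equals, up to absolute constants, the Euclidean norm of the $n/\log(m/n)$ largest entries of the noise. For highly overdetermined systems we find the whole error curve with exact constants, and its plateau solves a one-dimensional variational problem. Under Gaussian noise, the curve is that of the randomized Kaczmarz method run $2\log(m/n)$ times faster. Under bounded noise, greedy selection is both faster and more accurate by unbounded factors. Under Laplace noise or sparse corruptions it loses accuracy, by factors that we compute.
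\end{abstract}

\maketitle

\section{Introduction}

We study an overdetermined system $A\vx\approx\vb$, where $A\in\R^{m\times n}$ has full column rank and unit rows $\va_i^T$, and $m\gg n$. Vectors are set in bold. Such a system rarely has an exact solution, so we fix a desired solution $\vx$ and call $\ve=A\vx-\vb$ the noise.

The Kaczmarz method \cite{Kac} enforces one equation at a time,
\begin{equation}\label{step}
\vx_{k+1}=\vx_k-(\va_{i_k}^T\vx_k-b_{i_k})\,\va_{i_k}.
\end{equation}
Choosing $i_k$ uniformly at random gives the randomized Kaczmarz method (RK), whose linear convergence was proved by Strohmer and Vershynin \cite{SV}. With noise, the iterates only approach a ball around $\vx$, whose radius is called the \emph{convergence horizon}. For RK this is well understood. Upper bounds appear in \cite{Nee,ZF}, the exact mean squared error in \cite{WAL}, and a study of the limiting iterates in \cite{BBDLM}.

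The method of Agmon \cite{Agm} and Motzkin and Schoenberg \cite{MS} takes the most violated equation instead; see Algorithm \ref{alg}. Haddock and Needell \cite{HN} analyzed it on inconsistent systems. They proved an accelerated rate until the largest residual falls to $4\|\ve\|_\infty$, at which point
\begin{equation}\label{HNbound}
\|\vx_k-\vx\|^2\le 25\,m\,\sigma_{\min}^{-2}(A)\,\|\ve\|_\infty^2 .
\end{equation}
They described a tradeoff between speed and accuracy, and their experiments on Gaussian matrices show that it is mild for Gaussian noise and severe for sparse noise. An upper bound in terms of $\|\ve\|_\infty$ cannot explain this difference, nor decide whether any accuracy has to be lost.

Other analyses of greedy selection \cite{Nut,SKM,HM,RN} concern consistent systems. The Gaussian estimates in \cite{HN,HM} are one-sided and use only rows assumed independent of the iterate, while \cite{RN} draws a new Gaussian sketch at each step. On a fixed matrix, however, the first greedy step already depends on every row, and the method may return to the same equations many times. To our knowledge, neither the order of the horizon nor the error curve was known for inconsistent Gaussian systems.

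\begin{algorithm}
\caption{Motzkin's method}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Let $i_k$ be any index that maximizes $|\va_i^T\vx_k-b_i|$, and define $\vx_{k+1}$ by \eqref{step}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}
Throughout, let
\[
L=\log(m/n),\qquad N=\frac{n}{2L}.
\]
We first bound the horizon from above and below for any matrix with a restricted isometry property (Theorem \ref{thm:horizon}). For Gaussian matrices the bounds match: for every right-hand side, the horizon is comparable to the norm of the $N$ largest entries of $\ve$.

Our main result, Theorem \ref{thm:curve}, gives exact constants when $L,N\to\infty$. The squared error after $tN$ steps converges to the solution of an explicit differential equation determined by the order statistics of the noise. Table \ref{tab} shows the resulting plateaus. Among noise densities proportional to $\exp(-|t|^p)$, $p\ge1$, the tradeoff is present exactly when $p<2$. Finally, Theorem \ref{thm:long} lets $k\to\infty$ on a fixed system, from any starting point. It determines the horizon exactly for uniform noise and within a factor $\sqrt3$ for Gaussian noise.

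\begin{table}[h]
\begin{tabular}{l|c|c}
Noise & RK (time scale $n$) & Motzkin (time scale $N$)\\ \hline
uniform, variance $\sigma^2$ & $n\sigma^2$ & $3n\sigma^2/(2L)$\\
Gaussian, variance $\sigma^2$ & $n\sigma^2$ & $n\sigma^2$\\
Laplace, variance $\sigma^2$ & $n\sigma^2$ & $Ln\sigma^2/3$\\
$o(N)$ nonzero entries & $(n/m)\|\ve\|^2$ & $2\|\ve\|^2$
\end{tabular}
\medskip
\caption{Plateau of the squared error, up to a factor $1+o(1)$.}\label{tab}
\end{table}

The proof does not assume that any row is independent of the iterates. We bound how strongly \emph{any} sequence of rows can correlate with its own past, and show that greedy selection attains this bound in the direction of the current error alone. No correlation is left for other directions, and this determines the dynamics.

\section{Convergence Horizon of Motzkin's Method}

Write $\vz_k=\vx_k-\vx$ for the error, $\vq_k=A\vx_k-\vb=A\vz_k+\ve$ for the residual, and $r_k=\|\vq_k\|_\infty$. A subscript $S$ restricts to the rows or entries in $S$. Set
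\[
\|\vv\|_{[s]}=\max_{|S|\le s}\|\vv_S\|,\qquad
\delta_s=\max_{|S|\le s}\|A_SA_S^T-I\|,\qquad
\mu=\min_{\|\vv\|=1}\|A\vv\|_\infty .
\]
Here $\delta_s$ is the restricted isometry constant \cite{CT} of $A^T$, and $\mu$ is the constant governing the consistent case \cite{Nut}. The letters $C,c$ denote positive constants that may change between lines.

A step changes only the component along $\va_{i_k}$. Hence, for every $\vy\in\R^n$,
\begin{equation}\label{pyth}
\|\vx_{k+1}-\vy\|^2=\|\vx_k-\vy\|^2-\big(\va_{i_k}^T(\vx_k-\vy)\big)^2+(\va_{i_k}^T\vy-b_{i_k})^2 .
\end{equation}
Our first lemma exploits the fact that the equations used in a short window are consistent, even when the whole system is not.

\begin{lemma}\label{lem:window}
Let $j\le k$. Then $\|\vx_k-\vx_j\|^2\le(k-j)r_j^2$. Suppose also that $S$ contains $i_j,\dots,i_{k-1}$ and that $A_S$ has linearly independent rows. With $H=\{\vy:A_S\vy=\vb_S\}$, we have $\|\vx_k-\vx_j\|\le2\dist(\vx_j,H)$ and
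\[
\sum_{l=j}^{k-1}r_l^2=\dist^2(\vx_j,H)-\dist^2(\vx_k,H)\le\frac{\|(\vq_j)_S\|^2}{\sigma_{\min}^2(A_S)},
\qquad\text{where }\sigma_{\min}^2(A_S)\ge1-\delta_{|S|}.
\]
\end{lemma}

\begin{proof}
For the first claim, sum \eqref{pyth} with $\vy=\vx_j$. The steps are orthogonal to $H$, so $\vx_j,\dots,\vx_k$ have the same nearest point in $H$. Summing \eqref{pyth} with this point as $\vy$ gives the remaining claims.
\end{proof}

\begin{theorem}\label{thm:horizon}
Suppose $s\ge3$ and $\delta_s\le1/2$. For all $\vb$, $\vx$, $\vx_0$ and $k\ge0$,
\begin{gather*}
\|\vx_k-\vx\|\le\Big(1-\frac{\mu^2}2\Big)^{k/2}\|\vx_0-\vx\|+\Big(6+\frac5{\mu\sqrt s}\Big)\|\ve\|_{[s]},\\
\frac1s\sum_{l=k}^{k+s-1}\|\vx_l-\vx\|^2\ge c\,\|\ve\|_{[s]}^2,
\end{gather*}
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $E=\|\ve\|_{[s]}$. Run a second copy of the method for $s$ steps, starting from $\vx$. By Lemma \ref{lem:window}, one of its iterates $\vy$ has $\|\vy-\vx\|\le3E$ and $\eps:=\|A\vy-\vb\|_\infty\le E\sqrt{2/s}$. Put $d_k=\|\vx_k-\vy\|$. Then $|\va_{i_k}^T(\vx_k-\vy)|\ge r_k-\eps\ge\mu d_k-2\eps$, so \eqref{pyth} gives $d_{k+1}^2\le(1-\mu^2/2)d_k^2+5\eps^2$. Thus $d_k^2\le(1-\mu^2/2)^kd_0^2+10\eps^2/\mu^2$, and the upper bound follows.

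Let $D^2$ be the average in the lower bound. We may assume $D\le E$. Split the window into three consecutive parts of at least $s/5$ indices each. Choose $j$ in the first and $j'$ in the last with $\|\vz_j\|,\|\vz_{j'}\|\le\sqrt5D$. In Lemma \ref{lem:window} for the steps from $j$ to $j'$, both distances are at most $CE$ and they differ by at most $CD$. Hence $\sum_{l=j}^{j'-1}r_l^2\le CDE$. On the other hand, $\ve=\vq_l-A\vz_l$ gives $E^2\le2sr_l^2+3\|\vz_l\|^2$. Averaging over the middle part yields $E^2\le CDE+CD^2$, so $D\ge cE$.
\end{proof}

\subsection{The Gaussian case}
From now on $A$ is a Gaussian matrix with normalized rows, so the $\va_i$ are independent and uniform on the sphere. Let $\delta(s)=C_0\sqrt{s\log(\mathrm em/s)/n}$ for a large absolute constant $C_0$.

\begin{lemma}\label{lem:gauss}
Let $Cn\le m\le n\exp(n/C)$. With probability at least $1-C/n$, we have $\delta_s\le\max\{\delta(s),\delta(s)^2\}$ for all $s\le n$, and $\mu^2\ge L/(4n)$.
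\end{lemma}

\begin{proof}
Both facts are known, and the second goes back to Gluskin \cite{Glu}; see also \cite{LPRT}. For a fixed $S$ of size $s\le n$, the singular values of $A_S$ are within $(C\sqrt s+t)/\sqrt n$ of $1$ with probability at least $1-2\exp(-ct^2)$ \cite[Theorem 5.58]{Ver}. Take $t^2=Cs\log(\mathrm em/s)$ and a union bound.

Spherical caps have VC dimension at most $n+1$. By the $\eps$-net theorem \cite{BEHW}, with probability at least $1-\exp(-n)$, a sample of $M\ge2n$ uniform points meets every cap of measure at least $C(n/M)\log(M/n)$. For a unit vector $\vv$, the density of $\va_i^T\vv$ at $t$ is at least $c\sqrt n(1-t^2)^{n/2}$. Thus, for $0\le t\le1-n^{-1/2}$,
\begin{equation}\label{cap}
\mathbb P(\va_i^T\vv\ge t)\ge c\big(1-(t+n^{-1/2})^2\big)^{n/2}.
\end{equation}
At $t^2=L/(4n)$ this is at least $c\exp(-L/2)$, which suffices for $M=m$.
\end{proof}

Let $s_0$ be the largest integer with $\delta(s_0)\le1/2$. Since
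\begin{equation}\label{deltaN}
\delta(\tau N)^2=\frac{C_0^2\tau}2\Big(1+\frac{\log(2\mathrm eL/\tau)}L\Big),
\end{equation}
we have $cN\le s_0\le CN$. Theorem \ref{thm:horizon} with $s=s_0$ now gives the following.

\begin{corollary}\label{cor:horizon}
On the event of Lemma \ref{lem:gauss}, for all $\vb$, $\vx$ and $\vx_0$,
\[
\|\vx_k-\vx\|\le\exp(-ck/N)\|\vx_0-\vx\|+C\|\ve\|_{[N]}
\quad\text{and}\quad
\limsup_{k\to\infty}\|\vx_k-\vx\|\ge c\|\ve\|_{[N]},
\]
with absolute constants.
\end{corollary}

Note that $\|\ve\|_{[N]}^2\le N\|\ve\|_\infty^2$, whereas \eqref{HNbound} is of order $n\|\ve\|_\infty^2$. The corollary also gives a stopping rule that, unlike the one in \cite{HN}, needs no bound on the noise. Taking $\vb=\mathbf 0$ and $\vx_0=\mathbf 0$ shows that $\|\vv\|\le C\|A\vv\|_{[N]}$ for all $\vv$, and Lemma \ref{lem:gauss} gives the reverse comparison. So for $K$ a large multiple of $N$, we have $\|\vq_{k+K}\|_{[N]}\le\frac14\|\vq_k\|_{[N]}+C\|\ve\|_{[N]}$. If $\|\vq_k\|_{[N]}$ fails to halve in $K$ steps, then $\|\vx_k-\vx\|\le C\|\ve\|_{[N]}$.

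Exact constants require a closer look at short windows. Given a window of steps and a row $i$ used in it, a \emph{gap} of $i$ is a maximal interval $[l,l')$ of steps in the window that do not use $i$.

\begin{lemma}\label{lem:short}
On the event of Lemma \ref{lem:gauss}, consider a window $[j,j+s)$ with $s\le s_0$. Then $r_k\le Cr_j$ throughout the window, and
\[
\sum_{i\text{ used}}\ \sum_{\text{gaps }[l,l')\text{ of }i}\big(\va_i^T(\vx_{l'}-\vx_l)\big)^2\le Cs\,\delta(s)^2r_j^2 .
\]
\end{lemma}

\begin{proof}
We use the elementary bound $\delta(d)\le2(d/s)^{1/4}\delta(s)$ for $d\le s$. The first claim follows by comparing suffix averages, as in \cite{SZ}. Let $M_d$ be the mean of $r_l^2$ over $k-d<l\le k$. Lemma \ref{lem:window} gives $r_{k-d+1}^2\ge(1-\delta(d))M_d$, so
\[
(d-1)M_{d-1}=dM_d-r_{k-d+1}^2\le(d-1+\delta(d))M_d .
\]
As $\sum_{d=2}^s\delta(d)/(d-1)\le C$, we obtain $r_k^2=M_1\le CM_{k-j+1}\le Cr_j^2$.

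For the second claim we use the Rademacher--Menshov decomposition. Split each gap into dyadic subintervals of the window, at most two of each length. For a dyadic interval $I$ of length $d$, let $S_I$ be the rows used during $I$, and let $Y_I$ be the rows that have $I$ as a piece of a gap. These sets are disjoint. The displacement during $I$ is $A_{S_I}^T\vw$, where $\|\vw\|^2\le Cdr_j^2$ by Lemma \ref{lem:window} and the first claim. Since $\delta(d)^2/d$ is decreasing,
\[
\|A_{Y_I}A_{S_I}^T\vw\|^2\le\delta(|Y_I|+|S_I|)^2\|\vw\|^2\le C(|Y_I|+d)\,\delta(d)^2r_j^2 .
\]
There are at most $2s$ gaps, so the sum over all $I$ of length $d$ is at most $Cs\,\delta(d)^2r_j^2$. The triangle inequality over $d=1,2,4,\dots$ finishes the proof.
\end{proof}

\subsection{The exact error curve}
We now consider a sequence of systems with $L\to\infty$ and $N\to\infty$; that is, $m/n\to\infty$ arbitrarily slowly and $\log m=o(n)$. The noise is deterministic. Random noise independent of $A$ is handled by conditioning. Order the rows so that $|e_1|\ge|e_2|\ge\cdots$, and put
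\[
g_i=\sqrt{\max\{\log(i/n),0\}/L}\in[0,1].
\]
Let $\varphi:[0,1]\to[0,\infty)$ be continuous and nonincreasing, and let $\zeta\ge0$. We say the noise has \emph{profile} $(\varphi,\zeta)$ if there is a set $B$ of $o(N)$ outliers such that
\begin{enumerate}
\item[(a)] $\|\ve_B\|\to\zeta$;
\item[(b)] $\sqrt N|e_i|\le\varphi(g_i)+o(1)$ uniformly over $i\notin B$;
\item[(c)] $\sqrt N|e_{\lceil n\exp(g^2L)\rceil}|\to\varphi(g)$ for each $g\in(0,1)$.
\end{enumerate}
The method commutes with scaling, so the factor $\sqrt N$ only fixes units. Define
\begin{equation}\label{R}
R(\rho)=\max_{0\le g\le1}\{\rho g+\varphi(g)\}.
\end{equation}
This function is convex, nondecreasing and $1$-Lipschitz, with $R(\rho)\ge\max\{\rho,\varphi(0)\}$. Every maximizer $g$ is a subgradient of $R$ at $\rho$. The next lemma shows that $R(\rho)/\sqrt N$ is the size of the largest residuals at distance $\rho$ from $\vx$.

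\begin{lemma}\label{lem:level}
(i) With probability tending to one, $\sqrt N\|A\vz+\ve\|_\infty\ge R(\|\vz\|)-o(1)(1+\|\vz\|)$ uniformly over $\vz\in\R^n$.

(ii) If $\vz$ depends only on $A_B$ and $\|\vz\|\to\rho$ in probability, then for each $\eps>0$,
\[
\sum_{i\notin B}\Big(|\va_i^T\vz+e_i|-\frac{R(\rho)+\eps}{\sqrt N}\Big)_+^2\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
(i) Fix $0<g<g'<1$ and let $M=\lceil n\exp(g'^2L)\rceil$. By \eqref{cap}, a cap with threshold $g/\sqrt N$ has measure at least $\exp(-(g^2+o(1))L)$. By the $\eps$-net theorem, the points $\sign(e_i)\va_i$ with $i\le M$ meet all such caps, where $\sign(0)=1$. So $\sqrt N\|A\vz+\ve\|_\infty\ge g\|\vz\|+\varphi(g')-o(1)$ for all $\vz$. Now let $(g,g')$ run over neighboring points of a fine grid.

(ii) For a unit vector $\vv$, the bound $\mathbb P(|\va_i^T\vv|\ge t)\le2\exp(-nt^2/2)$ gives
\[
\sum_i\E\Big(|\va_i^T\vv|-\frac{g_i+\eps}{\sqrt N}\Big)_+^2\le\frac4n\sum_i\exp\big(-L(g_i+\eps)^2\big)\le4(1+L)\exp(-\eps^2L)\to0 .
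\]
Apply this to the rows outside $B$, conditionally on $A_B$ and with a smaller $\eps$, and use (b).
\end{proof}

The following lemma replaces independence. It says that choosing row $i$ can produce at most $g_i^2/N$ of squared correlation with the past, however the rows are chosen.

\begin{lemma}\label{lem:budget}
Fix $J$, $\tau$ and $\kappa\ge0$, and let $\mathcal Z$ be a deterministic set of at most $\exp(\kappa n/2)$ vectors. With probability tending to one, the following holds uniformly over $\vz\in\mathcal Z$ and disjoint sets $F_0,\dots,F_J$ of rows whose union $F$ has size at most $\tau N$. Let $V_j$ be the span of $\vz$ and the rows in $F_0\cup\dots\cup F_{j-1}$. For all $\vv_j,\vv_j'\in V_j$ of norm at most one with $\vv_j\perp\vv'_j$,
\[
\sum_{j=1}^J\big(\|A_{F_j}\vv_j\|^2+\|A_{F_j}\vv_j'\|^2\big)\le\frac1N\sum_{i\in F}g_i^2+\kappa+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\vz$, the sets, and a small $\eps>0$. Let $X_j$ be the supremum of $\langle A_{F_j},M\rangle$ over matrices $M$ of rank at most two and unit Frobenius norm whose rows lie in $V_j$ (and $X_j=0$ if there are none). The $j$th summand is at most $X_j^2$. These matrices have an $\eps$-net of size at most $(9/\eps)^{2(|F_j|+\dim V_j+1)}=\exp(O(N))$ \cite[Lemma 3.1]{CP}. The difference between $M$ and its net point is a sum of two matrices of rank at most two and norm at most $\eps$. So the maximum over the net is at least $(1-2\eps)X_j$.

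Condition on the rows in $F_0,\dots,F_{j-1}$. Since $\E\exp(\va_i^T\vw)\le\exp(\|\vw\|^2/2n)$, each $\langle A_{F_j},M\rangle$ is subgaussian with variance proxy $1/n$. Therefore $\E\exp\big((1-\eps)\frac n2\langle A_{F_j},M\rangle^2\big)\le\eps^{-1/2}$. Summing over the net and iterating over $j$,
\[
\E\exp\Big((1-5\eps)\frac n2\sum_jX_j^2\Big)\le\exp(O(N)).
\]
Let $w_i=\exp(-(1+\eps)Lg_i^2)=\min\{1,n/i\}^{1+\eps}$. By Markov's inequality, the bound
\[
(1-5\eps)\sum_jX_j^2\le\frac{1+\eps}N\sum_{i\in F}g_i^2+\kappa+2\eps
\]
fails with probability at most $\exp(O(N)-\eps n-\kappa n/2)\prod_{i\in F}w_i$. We have $(J+1)\sum_iw_i\le\Lambda:=(J+1)(1+1/\eps)n$. So the sum of $\prod_{i\in F}w_i$ over all choices of the sets is at most
\[
\sum_{d\le\tau N}\frac{\Lambda^d}{d!}\le\Big(\frac{\mathrm e\Lambda}{\tau N}\Big)^{\tau N}=\exp(O(N\log L))=\exp(o(n)).
\]
A union bound completes the proof, since $\eps$ is arbitrary.
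\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:curve}
Let $L,N\to\infty$ and let the noise have profile $(\varphi,\zeta)$. Let $\vx_0-\vx$ be deterministic, with $\|\vx_0-\vx\|\to\rho_0$ and $\rho_0+\zeta>0$. Then for every $t>0$,
\[
\|\vx_{\lfloor tN\rfloor}-\vx\|^2\to u(t)\quad\text{in probability},
\]
where $u\ge\zeta^2$ is the unique positive, locally Lipschitz solution of
\begin{equation}\label{ode}
u'=R(\sqrt u)^2-2R(\sqrt u)R'(\sqrt u)\,\frac{u-\zeta^2}{\sqrt u}\quad\text{a.e.},\qquad u(0)=\rho_0^2+\zeta^2 .
\end{equation}
At a corner of $R$, the value $R'$ may be any subgradient. If $\varphi(0)+\zeta>0$, then $u(t)\to\rho_*^2$ as $t\to\infty$, where
\begin{equation}\label{plateau}
\rho_*=\operatorname*{argmin}_{\rho>\zeta}\frac{R(\rho)^4}{\rho^2-\zeta^2}.
\end{equation}
\end{theorem}

To see where \eqref{ode} comes from, take $\zeta=0$. We will show that a typical selected row has $g_i$ close to a maximizer $g$ in \eqref{R}. Its residual consists of $\rho g/\sqrt N$ from the error and $\varphi(g)/\sqrt N$ from the noise. By \eqref{pyth}, the step changes $\rho^2$ by $(\varphi(g)^2-\rho^2g^2)/N=(R^2-2R\rho g)/N$.

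\begin{proof}
Write the right side of \eqref{ode} as $\Psi(\sqrt u,R'(\sqrt u))$, where
\[
\Psi(\rho,g)=R(\rho)^2-2R(\rho)\,g\,(\rho^2-\zeta^2)/\rho .
\]
For $\rho\ge\zeta$ and $\rho>0$, this is locally Lipschitz in $\rho$ and nonincreasing in $g$. Since $R'$ is nondecreasing, \eqref{ode} satisfies a one-sided Lipschitz condition, and Gronwall's inequality gives uniqueness. Also $u'\ge R^2-2R\sqrt u\ge-u$, so a solution cannot reach zero in finite time. Existence will follow from the convergence proof.

If $\varphi(0)+\zeta>0$, then $R(\rho)/(\rho^2-\zeta^2)^{1/4}$ tends to infinity at both ends of $(\zeta,\infty)$. It is a positive convex function divided by a positive strictly concave one, so its only critical point is its minimizer $\rho_*$. Its derivative has the opposite sign to $\Psi(\rho,R'(\rho))$, and $\Psi(\zeta,\cdot)>0$ when $\zeta>0$. Hence $u(t)\to\rho_*^2$.

It remains to prove convergence. Let $P$ be the orthogonal projection onto $\ker A_B$, let $\vz^\sharp$ be the least-norm solution of $A_B\vz=-\ve_B$, and let $\vz'=P\vz_0+\vz^\sharp$. Since $|B|=o(N)$, we have $\|\vz^\sharp\|\to\zeta$ and $\|\vz'\|^2\to u(0)$ in probability. By a diagonal argument, every subsequence has a further subsequence along which, almost surely, these limits hold and the conclusions of Lemmas \ref{lem:gauss}--\ref{lem:budget} hold for large $n$. Here Lemma \ref{lem:level}(ii) is used for $\vz'$ and $\vz^\sharp$, and Lemma \ref{lem:budget} for $\mathcal Z=\{\vz_0\}$, $\kappa=0$ and all integers $J,\tau$. We fix such a realization. The rest of the proof is deterministic.

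\smallskip\noindent\emph{Step 1: the initial phase.}
We find $k_1=o(N)$ with $\|\vz_{k_1}-\vz'\|\to0$ and $r_{k_1}\le C/\sqrt N$. The vector $\vq'=A\vz'+\ve$ vanishes on $B$, so Lemma \ref{lem:level}(ii) gives $\|\vq'_S\|^2\le C|S|/N+o(1)$ uniformly in $S$. Choose $s$ with $s/N\to0$ so slowly that
\[
\|\vq'\|_{[3s]}^2\le Cs/N\qquad\text{and}\qquad\log\frac s{|B|+1}\ge\frac Ns .
\]
Let $H$ be the solution set of the equations in $B\cup\{i_0,\dots,i_{2s-1}\}$. Then $\dist^2(\vx+\vz',H)\le Cs/N$, so $\sum_{l<2s}r_l^2\le\dist^2(\vx_0,H)\le C$. Comparing with the harmonic series, some $l\in(|B|,s]$ has $lr_l^2\le Cs/N$. The vector $\vz_l-\vz'$ lies in the span of the rows in $S=B\cup\{i_0,\dots,i_{l-1}\}$, and $|S|\le2l$. Thus
\[
\|\vz_l-\vz'\|^2\le2\|(\vq_l-\vq')_S\|^2\le Cs/N,
\]
and so $\dist^2(\vx_l,H)\le Cs/N$. Lemma \ref{lem:window}, applied from time $l$, now provides $k_1\in[s,2s)$.

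Fix $T$. By Lemmas \ref{lem:short} and \ref{lem:window}, for $k_1\le k\le k'\le k_1+TN$ we have $r_k\le C/\sqrt N$ and $\|\vz_{k'}-\vz_k\|^2\le C(k'-k)/N$. Along a further subsequence, $\|\vz_{k_1+\lfloor tN\rfloor}\|$ therefore converges locally uniformly to a continuous function $\rho(t)$ with $\rho(0)^2=u(0)$. It suffices to show that $\rho^2$ solves \eqref{ode} on every interval $[0,T]$ on which $\rho>0$. On such an interval, Lemma \ref{lem:level}(i) gives
\begin{equation}\label{level}
c\le R(\|\vz_k\|)-o(1)\le\sqrt N\,r_k\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: blocks.}
Take a large integer $J$ and let $h=T/J$ and $k_j=k_1+\lfloor(j-1)hN\rfloor$. Block $j\le J$ consists of the steps in $[k_j,k_{j+1})$. Constants below may depend on $T$ and on the function $\rho$, but not on $h$ or $n$. Estimates hold for $n$ large given $h$, and error terms for vectors and matrices refer to the Euclidean and operator norms.

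Write $\vz^j=\vz_{k_j}$, $\vq^j=\vq_{k_j}$ and $\rho_j=\|\vz^j\|$. Let $S_j$ be the rows used in block $j$, let $\underline r_j$ be the least $r_k$ in it, and write $\vz^{j+1}=\vz^j-A^T\vy^j$ with $\vy^j$ supported on $S_j$. By \eqref{deltaN} and \eqref{level}, the sum in Lemma \ref{lem:short} is at most $Ch^2$. The residual of a row has magnitude at least $\underline r_j$ just before a use and is zero just after it. The initial, intermediate and final gaps therefore give, respectively,
\begin{equation}\label{block}
\big\|(\underline r_j-|\vq^j_{S_j}|)_+\big\|\le Ch,\qquad
\big||S_j|-hN\big|\le Ch^2N,\qquad
\|\vq^{j+1}_{S_j}\|\le Ch,
\end{equation}
with absolute values and positive parts taken entrywise. Since $A_{S_j}A_{S_j}^T=I+O(\sqrt h)$ maps $\vy^j_{S_j}$ to $(\vq^j-\vq^{j+1})_{S_j}$, we also have
\begin{equation}\label{coef}
\|\vy^j\|\le C\sqrt h,\qquad\|(\vy^j-\vq^j)_{S_j}\|\le Ch .
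\end{equation}
Let $W_j$ be the rows outside $B$ used before time $k_j$. Split $S_j\setminus B$ into the reused rows $U_j=S_j\cap W_j$ and the remaining, fresh rows $F_j$. Put $F_0=B\cup W_1$, which has size $o(N)$, and define $V_j$ as in Lemma \ref{lem:budget}. Then $\vz^j\in V_j$.

\smallskip\noindent\emph{Step 3: greedy selection attains the bound of Lemma \ref{lem:budget}.}
For $i\in F_j$ with $j\ge1$, define
\begin{gather*}
\alpha_i=\sqrt N|q^j_i|,\qquad
\xi_i=\sqrt N\sign(q^j_i)\,\va_i^T\vz^j/\rho_j,\qquad
\Delta_i=(R(\rho_j)-\alpha_i)_+,\\
\beta_i=|\alpha_i-R(\rho_j)|+\big(R(\rho_j)-\rho_jg_i-\varphi(g_i)\big)+\big|\varphi(g_i)-\sqrt N|e_i|\big| .
\end{gather*}
All four are bounded, and each term of $\beta_i$ is nonnegative. We have $\sqrt N\underline r_j\ge R(\rho_j)-C\sqrt h$ and $\rho_j\xi_i\ge\alpha_i-\sqrt N|e_i|$. Together with \eqref{block} and (b), these give
\begin{equation}\label{defect}
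\frac1N\sum_{i\in F_j}\Delta_i\le Ch^{3/2},\qquad
\rho_j(\xi_i-g_i)\ge\beta_i-2\Delta_i-o(1).
\end{equation}
In particular,
\[
\xi_i^2-g_i^2=(\xi_i-g_i)^2+2g_i(\xi_i-g_i)\ge(\xi_i-g_i)^2-(4\Delta_i+o(1))/\rho_j .
\]
Let $\omega_j$ be the norm of $A_{F_j}$ on the orthogonal complement of $\vz^j$ in $V_j$. Apply Lemma \ref{lem:budget} with $\vv_j=\vz^j/\rho_j$ and with $\vv'_j$ attaining $\omega_j$. It gives $\frac1N\sum_i(\xi_i^2-g_i^2)+\sum_j\omega_j^2\le o(1)$, where $i$ runs over all fresh rows. Combining this with the last two displays,
\begin{equation}\label{saturate}
\sum_j\omega_j^2+\frac1N\sum_i\big((\xi_i-g_i)^2+\beta_i^2\big)\le C\sqrt h .
\end{equation}
So the fresh rows see the past almost only through $\vz^j$:
\begin{equation}\label{rankone}
A_{F_j}\vv=\rho_j^{-2}\langle\vz^j,\vv\rangle A_{F_j}\vz^j+O(\omega_j\|\vv\|)\qquad(\vv\in V_j).
\end{equation}

\smallskip\noindent\emph{Step 4: the Gram matrix of the selected rows.}
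Let $W=W_{J+1}$, which does not depend on $h$. It has $O(N)$ elements, so $\|A_W\|\le C$. Since $\|\vq^j_B\|\le C\sqrt{|B|/N}\to0$, we have $\vz^j=P\vz^j+\vz^\sharp+o(1)$. In particular $\|P\vz^j\|^2=\rho_j^2-\zeta^2+o(1)$ and $\rho(t)\ge\zeta$. Let $\bar\vq$ be $A\vz^\sharp+\ve$ with its entries clipped to magnitude at most $R(\zeta)/\sqrt N$. By Lemma \ref{lem:level}(ii),
\begin{equation}\label{rest}
AP\vz^j=\vq^j-\bar\vq+o(1)\qquad\text{on }W.
\end{equation}
Put $G=APA^T$. The range of $PA_{W_j}^T$ lies in $V_j$, so \eqref{rankone} and \eqref{rest} give
\begin{equation}\label{cross}
G_{F_j,W_j}=\rho_j^{-2}(A_{F_j}\vz^j)(\vq^j-\bar\vq)_{W_j}^T+O(\omega_j)+o(1).
\end{equation}
The entries of the first term are $O(1/N)$. Stacked over $j$, the errors have norm at most $Ch^{1/4}$ by \eqref{saturate}. For $S\subseteq S_j\setminus B$ or $S=W_1$, the matrix $G_{S,S}$ is a Schur complement in $A_{S\cup B}A_{S\cup B}^T$, so it equals $I+O(\sqrt h)$. Thus $G_{W,W}-I$ is within $Ch^{1/4}$ of a matrix with entries bounded by $C/N$. Neither $W$ nor $C$ depends on $h$, and $h$ is arbitrary. Therefore
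\begin{equation}\label{flat}
G_{W,W}=I+\Gamma+o(1),\qquad\max_{i,i'}|\Gamma_{ii'}|\le C/N .
\end{equation}

\smallskip\noindent\emph{Step 5: rows are rarely reused.}
We claim that
\begin{equation}\label{reuse}
\sum_j|U_j|\le C\sqrt h\,N .
\end{equation}
The reason is that the residual of a used row relaxes from zero toward $\bar q_i$, and so stays below the level needed for selection.

By \eqref{rest}, $\vq^{j+1}=\vq^j-G\vy^j+o(1)$ on $W$. The columns of $G$ indexed by $B$ vanish. Consider the rows in $W_j\setminus U_j$. By \eqref{cross}, the columns in $F_j$ contribute $\theta_j(\vq^j-\bar\vq)+O(\omega_j\sqrt h)+o(1)$ to $G\vy^j$, where by \eqref{coef}
\[
\theta_j=\rho_j^{-2}\langle\vy^j_{F_j},A_{F_j}\vz^j\rangle=\frac1{\rho_jN}\sum_{i\in F_j}\alpha_i\xi_i+O(h^{3/2}).
\]
By \eqref{defect}, $-Ch^{3/2}\le\theta_j\le Ch$. We replace $\theta_j$ by its positive part, at a cost of $O(h^{3/2})$. For the columns in $U_j$ we use \eqref{flat} and the bound $\|\vy^j_{U_j}\|_1\le C|U_j|/\sqrt N+Ch^{3/2}\sqrt N$, which follows from \eqref{coef}. Altogether, for $i\in W_j\setminus U_j$,
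\begin{equation}\label{relax}
|q_i^{j+1}|\le(1-\theta_j)|q^j_i|+\frac{\theta_jR(\zeta)+C_1|U_j|/N}{\sqrt N}+|w^j_i|,
\qquad\|\vw^j\|\le C(\omega_j\sqrt h+h^{3/2}).
\end{equation}
By \eqref{saturate} and Cauchy--Schwarz, $\sum_j\|\vw^j\|\le Ch^{1/4}$.

Define a barrier by $\lambda_1=0$ and $\lambda_{j+1}=(1-\theta_j)\lambda_j+\theta_jR(\zeta)+C_1|U_j|/N$. Let $E_j$ and $D_j$ be the norms of $(|\vq^j|-\lambda_j/\sqrt N)_+$ on $W_j$ and on $U_j$, respectively. Then $E_1=o(1)$. Using \eqref{relax} on $W_j\setminus U_j$ and \eqref{block} on $S_j$,
\[
E_{j+1}^2\le\Big(\sqrt{E_j^2-D_j^2}+\|\vw^j\|\Big)^2+C_2h^2 .
\]
Hence the quantity $\big(E_j^2+\sum_{l<j}D_l^2+C_2(J+1-j)h^2\big)^{1/2}$ increases by at most $\|\vw^j\|$ from $j$ to $j+1$. It starts at $O(\sqrt h)$, so $\sum_jD_j^2\le C\sqrt h$.

Let $R_0=\min_{t\le T}R(\rho(t))$, which is positive and at least $R(\zeta)$. Since $\prod_j(1-\theta_j)\ge c$, there is $\nu>0$, independent of $h$, with
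\[
\lambda_j\le R_0-3\nu+\frac{C_1}N\sum_{l<j}|U_l|\qquad\text{for all }j.
\]
Suppose inductively that the last term is at most $\nu$. For $l\le j$ we then have $\lambda_l\le R_0-2\nu$, while $\sqrt N\underline r_l\ge R_0-\nu$ by \eqref{level}. The first bound in \eqref{block} gives $\nu\sqrt{|U_l|/N}\le D_l+Ch$. Thus $\sum_{l\le j}|U_l|\le C\sqrt hN$. For small $h$ this continues the induction and proves \eqref{reuse}.

\smallskip\noindent\emph{Step 6: the differential equation.}
Expanding $\|P\vz^{j+1}\|^2$ gives
\[
\rho_{j+1}^2-\rho_j^2=\langle\vy^j,G\vy^j\rangle-2\langle\vy^j,AP\vz^j\rangle+o(1).
\]
The rows in $B$ contribute nothing. On $S_j\setminus B$ we have $G=I+O(\sqrt h)$, and we apply \eqref{coef} and \eqref{rest}. On $F_j$ we also apply \eqref{rankone} with $\vv=P\vz^j$. This yields
\[
\rho_{j+1}^2-\rho_j^2=\frac1N\sum_{i\in F_j}\Big(\alpha_i^2-2\alpha_i\xi_i\frac{\rho_j^2-\zeta^2}{\rho_j}\Big)+O\Big(h^{3/2}+\omega_j\sqrt h+\frac{|U_j|}N\Big).
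\]
Sum over the blocks between times $t<t'$. Using \eqref{saturate} to replace $\alpha_i$ by $R(\rho_j)$ and $\xi_i$ by $g_i$, and using \eqref{reuse}, we get
\[
\rho(t')^2-\rho(t)^2=\frac1N\sum_j\sum_{i\in F_j}\Psi(\rho_j,g_i)+O(h^{1/4}).
\]
By \eqref{block} and \eqref{reuse}, the double sum has $(t'-t+O(\sqrt h))N$ terms. They are bounded, so $\rho^2$ is Lipschitz.

Fix $t$ and $\eps>0$, and let $I_t$ be the interval of values $\Psi(\rho(t),g)$ as $g$ ranges over the subgradients of $R$ at $\rho(t)$. By compactness there is $\eta>0$ such that $\Psi(\rho_j,g_i)$ is within $\eps$ of $I_t$ whenever $|\rho_j-\rho(t)|\le\eta$ and $\beta_i\le\eta$. The first condition holds when $t'$ is close to $t$. By \eqref{saturate}, the second fails for at most $C\sqrt hN/\eta^2$ rows. Letting $n\to\infty$ and then $h\to0$ shows that $(\rho(t')^2-\rho(t)^2)/(t'-t)$ is within $\eps$ of $I_t$. Hence $\rho^2$ satisfies \eqref{ode} wherever it is differentiable.
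\end{proof}

We now compare with RK. Averaging \eqref{pyth} over a uniformly chosen row gives
\[
\E\|\vz_{k+1}\|^2=\E\|\vz_k\|^2-\tfrac1m\E\|A\vz_k\|^2+\tfrac1m\|\ve\|^2 .
\]
All singular values of $A$ are $(1+o(1))\sqrt{m/n}$ with probability tending to one \cite[Theorem 5.39]{Ver}. So the mean squared error of RK after $tn$ steps follows $u'=u_{\rm RK}-u$, with plateau $u_{\rm RK}=(n/m)\|\ve\|^2$.

\begin{corollary}\label{cor:examples}
In the setting of Theorem \ref{thm:curve}, let the noise be independent of $A$.
\begin{enumerate}
\item[(i)] Let $\ve$ be i.i.d.\ $\mathcal N(0,v/n)$, $v\ge0$, plus a fixed vector with $o(N)$ nonzero entries and norm $\zeta$. Then \eqref{ode} reads $u'=v+2\zeta^2-u$.
\item[(ii)] Let $e_i=X_i/(\sqrt NL^{1/p})$, where the $X_i$ are i.i.d.\ with density proportional to $\exp(-|t|^p)$ and $p\ge1$. Then
\[
\frac{\rho_*^2}{u_{\rm RK}}=(1+o(1))\frac{\Gamma(1/p)}{p\,\Gamma(3/p)}\Big(\frac{2L}{p+2}\Big)^{2/p-1}.
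\]
\item[(iii)] Let the $e_i$ be i.i.d.\ uniform on $[-N^{-1/2},N^{-1/2}]$. Then $\rho_*^2/u_{\rm RK}=(3+o(1))/(2L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii), let $B=\{i:|X_i|^p>L+\sqrt L\}$. Both $\E|B|/N$ and $\E\|\ve_B\|^2$ are $O(L\exp(-\sqrt L))$. For $0<\theta<1$, the number of $i$ with $|X_i|^p>\theta L$ is binomial with mean $n\exp((1-\theta+o(1))L)$. So the profile is, in probability, $\varphi(g)=(1-g^2)^{1/p}$ and $\zeta=0$. This $\varphi$ is concave, and $\rho_*$ is determined by $\varphi'(g)=-\rho_*$ and $\varphi(g)=\rho_*g$. Thus $g^2=p/(p+2)$ and $\rho_*^2=\frac2p(\frac2{p+2})^{2/p-1}$. By the law of large numbers, $u_{\rm RK}=(2+o(1))L^{1-2/p}\,\Gamma(3/p)/\Gamma(1/p)$.

For (i), add the support of the fixed vector to $B$. The same computation gives $\varphi(g)=\sqrt{v(1-g^2)}$, so $R(\rho)=\sqrt{\rho^2+v}$. In (iii), $\varphi\equiv1$, $R(\rho)=1+\rho$ and $\rho_*=1$, while $u_{\rm RK}=(2+o(1))L/3$.
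\end{proof}

Part (i) accounts for both behaviors observed in \cite{HN}. With Gaussian noise alone, Motzkin's method follows the error curve of RK in $2L$ times fewer steps. With sparse noise alone, its plateau is $2m/n$ times higher. As a by-product, the case $v=\zeta=0$ shows that the speedup, conjectured in \cite{HN} to be of order $\log m$, is $2\log(m/n)$ on this time scale.

\subsection{The long run}
Theorem \ref{thm:curve} lets the dimensions grow before $t$ does. We now reverse the order, and allow starting points that depend on $A$.

\begin{theorem}\label{thm:long}
Let $L,N\to\infty$ and let the noise have profile $(\varphi,0)$ with $\varphi(0)>0$. Define $\rho_*$ by \eqref{plateau} and $\rho^*$ by $R(\rho^*)=2\varphi(0)$. With probability tending to one, uniformly over $\vx_0$,
\[
\rho_*-o(1)\le\limsup_{k\to\infty}\|\vx_k-\vx\|\le\rho^*+o(1).
\]
For i.i.d.\ noise uniform on $[-\eps,\eps]$, the squared horizon is therefore $(1+o(1))N\eps^2$. For i.i.d.\ $\mathcal N(0,\sigma^2)$ noise, it lies between $(1-o(1))n\sigma^2$ and $(3+o(1))n\sigma^2$.
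\end{theorem}

\begin{proof}
The two examples follow by scaling from $R(\rho)=1+\rho$ and $R(\rho)=\sqrt{1+\rho^2}$.

\smallskip\noindent\emph{Upper bound.}
Choose $s=o(N)$ with $\|\ve_B\|^2=o(s/N)$, and run the method for $s$ steps from $\vx$. By Lemma \ref{lem:window}, some iterate $\vy$ has $\|\vy-\vx\|=o(1)$ and $r:=\|A\vy-\vb\|_\infty\le(\varphi(0)+o(1))/\sqrt N$. By \eqref{pyth}, $d_k=\|\vx_k-\vy\|$ satisfies
\[
d_{k+1}^2\le d_k^2-(r_k-r)_+^2+r^2 .
\]
Fix $\eta>0$. When $d_k\ge\rho^*+\eta$, Lemma \ref{lem:level}(i) gives $r_k\ge2r+c/\sqrt N$, so $d_k^2$ decreases by at least $c/N$. No step increases it by more than $r^2=o(1)$. This proves the upper bound.

\smallskip\noindent\emph{Lower bound.}
Fix $0<\rho'<\rho_*$ and suppose that some trajectory has $\|\vz_k\|\le\rho'$ for all large $k$. We apply Lemma \ref{lem:budget} once forward and once backward in time to reach a contradiction.

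Since $\|\vq_k\|_{[s_0]}\le C$ for large $k$, Lemmas \ref{lem:window}, \ref{lem:short} and \ref{lem:level}(i) show that \eqref{level} holds for all large $k$. Shift time so that these bounds hold for all $k\ge0$, and so that $\|\vz_0\|\le\inf_{k\ge0}\|\vz_k\|+1/n$. Let $K$ be a large constant; below, $C$ and $c$ do not depend on $K$. Stop as soon as a set $F$ of $\lceil KN\rceil$ distinct rows has been used.

This takes $TN$ steps with $T\le C_K$. Indeed, an $s\times n$ standard Gaussian matrix with $2\le s\le n/2$ has least singular value below $\eta\sqrt n$ with probability at most $(2\mathrm e\eta)^{n/2}$ \cite[Proposition A.3]{HMT}. There are at most $\exp(Kn)$ sets of $\lceil KN\rceil$ rows, and with high probability every row has norm at most $2\sqrt n$ before normalization. So all such sets have $\sigma_{\min}(A_S)\ge c_K$, and Lemma \ref{lem:window} and \eqref{level} bound $T$.

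Divide these steps into $J$ blocks as in Step 2, with $k_1=0$ and with $J$ large in terms of $K$. The estimates \eqref{block} and \eqref{defect} used only \eqref{level}, so they remain valid. Call block $j$ \emph{small} if $\rho_j\le h^{1/4}$. Applied to a window of $h'N$ steps with $h/2\le h'\le c$, the bounds \eqref{block} show that its endpoints are at least $c\sqrt{h'}$ apart. Hence any two small blocks within $cN$ steps of each other are within $C\sqrt hN$ steps. So small blocks contain at most $CT\sqrt hN\le N$ steps. Let $\sum'$ denote a sum over the fresh rows of the other blocks.

We use Lemma \ref{lem:budget} with $\mathcal Z$ a $(1/K)$-net of the unit sphere and $\kappa=2\log(3K)$. Choose $\vw$ with $\|\vw\|\le\|\vz_0\|/K$ such that $\vz_0+\vw$ is a multiple of a net point. For a block that is not small, $\|\vw\|\le2\rho_j/K$, and we take $\vv_j=(\vz^j+\vw)/((1+2/K)\rho_j)$. All other test vectors are zero. Since $\|A_F\|\le C\sqrt K$, the triangle inequality gives
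\[
\frac1N{\sum}'\xi_i^2\le\frac1N\sum_{i\in F}g_i^2+C\log K .
\]
Also $\frac1N\sum'\Delta_i/\rho_j\le CTh^{1/4}\le1$. As in Step 3, \eqref{defect} then yields
\begin{equation}\label{forward}
\frac1N{\sum}'\beta_i^2\le C\log K .
\end{equation}

Next let $F_j^*$ be the rows whose \emph{last} use is in block $j$. Then $\vz^{j+1}-\vz^{J+1}$ lies in the span of the rows in $F_l^*$ with $l>j$. Choose $\vw'$ with $\|\vw'\|\le\rho'/K$ such that $\vz^{J+1}+\vw'$ is a multiple of a net point. Apply Lemma \ref{lem:budget} to $F^*_J,\dots,F^*_1$, in this order, with the test vector $(\vz^{j+1}+\vw')/((1+1/K)\rho')$ for $F^*_j$. By \eqref{block}, $A_{F_j^*}\vz^{j+1}=-\ve_{F_j^*}+O(h)$. We obtain
\begin{equation}\label{backward}
\frac1N\sum_{i\in F}\big(Ne_i^2-\rho'^2g_i^2\big)\le C\log K .
\end{equation}

Finally, fix $\rho''\in(\rho',\rho_*)$ and a maximizer $g''$ in \eqref{R} at $\rho''$. Since $\Psi(\rho'',g'')>0$, we have $\varphi(g'')>\rho''g''$. Every maximizer $g$ at a point $\rho\le\rho'$ has $g\le g''$, and hence $\varphi(g)-\rho'g\ge\varphi(g'')-\rho''g''>0$. By compactness, every row in $\sum'$ satisfies $Ne_i^2-\rho'^2g_i^2\ge c-C\beta_i^2$. At most $2N$ rows of $F$ are missing from $\sum'$, and for each the left side is at least $-\rho'^2$. Now \eqref{forward} and \eqref{backward} give $cK\le C\log K$, which is false for large $K$.
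\end{proof}

\section{Conclusion}
We have determined the convergence horizon of Motzkin's method on Gaussian systems up to constants for every right-hand side, and its exact error curve for noise with a profile. Whether greedy selection costs accuracy depends on the tail of the noise, and the Gaussian tail is the dividing case.

Three questions remain open. For Gaussian noise, Theorem \ref{thm:long} leaves a factor of $3$ in the squared horizon, since it does not exclude late excursions above the plateau. For bounded $m/n$, and for noise with polynomial tails, we have only the constant-factor bounds of Corollary \ref{cor:horizon}. Lastly, we have counted iterations, and a greedy iteration costs more than a random one. An exact curve for the sampled method of \cite{SKM} would allow the same comparison at equal work.

\end{document}
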